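# Exact Damping Thresholds for Adaptive Tracking with a RISE-Like Update Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive controller of Patil, Sun, Bhasin and Dixon handles time-varying parameters by placing the signum of the tracking error in its update law. This paper determines how far its linear gains $K$ and $\alpha$ can be lowered when the signum gain and the projection radius are free. Suppose that the uncertainty has one-sided Lipschitz constant $L$, that the disturbance block of the adaptation gain is scalar, and that the gain-weighted desired regressor has norm at most $b$ and rate at most $\nu$. The worst-case threshold for semi-global tracking is then
$$K+\alpha=L+\chi\,\nu\max_{0\le\sigma\le b}\frac{\sigma}{1+\sigma^2},$$
where $\chi=0$ for a scalar state, $\chi=\frac12$ for a vector state with one regressor column, and $\chi=1$ otherwise. Above the threshold, exponential tracking is achievable. Below it, a single plant admits periodic errors for every signum gain, under arbitrarily small disturbances. For two-state affine plants with a constant effective damping matrix, the local threshold at large signum gain is computed plant by plant, and is shown to be discontinuous. An example with a sinusoidal regressor fails to track from almost every initial state for all large signum gains, even with constant parameters.

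## I. Introduction

Robust integral of the sign of the error (RISE) feedback rejects smooth disturbances with a continuous input [2], and it can be combined with adaptive feedforward [3]. Patil, Sun, Bhasin and Dixon [1] moved the signum into the update law and obtained semi-global asymptotic tracking for time-varying parameters. Their signum gain must satisfy $\beta>\gamma_1+\gamma_2/\alpha$. The constant $\gamma_2$ involves the rate of the parameter estimate, so it grows linearly with $\beta$. Increasing $\beta$ therefore helps only if $\alpha$ is already large. The proof also needs a lower bound on $\min\{\alpha,K-\frac12\}$. Whether these restrictions belong to the controller or only to its analysis is not decided there.

Later work gives exponential convergence for RISE controllers with state feedback [4] and output feedback [5], again under sufficient conditions. Exact gain conditions are known for the super-twisting algorithm [6] and for classes of PID loops [7], which have no regressor-based update. To the best of our knowledge, no necessary condition on the linear gains of [1] has been published.

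The sinusoidal disturbance rejection problem
$$\dot x=\begin{bmatrix}1&0\\4&3\end{bmatrix}\begin{bmatrix}\cos\Omega t&-\sin\Omega t\\ \sin\Omega t&\cos\Omega t\end{bmatrix}\theta_f+d+u,\qquad \Omega>0,\tag{1}$$
shows the mechanism. The update law is $\dot{\hat\theta}=\beta Y_d^+\operatorname{sgn}(e)$, where $Y_d^+$ is a right inverse of the desired regressor $Y_d$. A small tracking error oscillates rapidly, with $\ddot e\approx-\beta\operatorname{sgn}(e)$, so the estimate oscillates like $-Y_d^+\dot e$. The error dynamics contain the term $-\dot Y_d\hat\theta$, which then acts as the velocity feedback $\dot Y_dY_d^+\dot e$. The gain $\beta$ has canceled, and only the damping $K+\alpha$ opposes this feedback. For (1) with identity adaptation gain, the local threshold turns out to be $\Omega/3$.

For one relay and a time-invariant linear system, the stability of such oscillations is classical [8], [9]. Here several relays are coupled through a time-varying matrix, and their oscillations can lock in phase. The main construction uses an arbitrarily small disturbance to steer the relative phase, so that the error oscillates in whichever direction the regressor is currently growing. This yields a lower bound that matches an energy estimate in every dimension.

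The energy function is a modification of the P-function used in [4], [5], and the phase-locking viewpoint comes from resonant averaging [10]. All the required estimates are proved below.

## II. Dynamic Model

As in [1], the plant is
$$\dot x=h(x,t)+d(t)+u,\qquad h(x,t)\triangleq Y_h(x,t)\theta_f(t),$$
with $x,u,d\in\mathbb R^n$, a known regressor $Y_h\in\mathbb R^{n\times m}$, and unknown $\theta_f$ and $d$. Let $Y\triangleq[Y_h\;\;I_n]$, $\theta\triangleq(\theta_f,d)$ and $J\triangleq\partial h/\partial x$. The Euclidean and spectral norms are written $\|\cdot\|$.

**Assumption 1.** The parameter $\theta$ is $C^2$, with $\|\theta\|\le\bar\theta$, $\|\dot\theta\|\le\zeta_1$ and $\|\ddot\theta\|\le\zeta_2$ for given positive constants.

**Assumption 2.** The reference $x_d$ is $C^2$ and is bounded together with its two derivatives. The regressor is $C^2$, and its derivatives of order at most two are bounded for bounded $x$, uniformly in $t$.

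A plant is called *affine* if $x_d=0$, $Y_h$ is smooth on $\mathbb R^n\times\mathbb R$, $\theta_f$ and $J$ are constant, and $\|\theta_f\|<\bar\theta$. Its disturbance $d$ may be any function allowed by Assumption 1.

## III. Control Design

### A. Control Objective

Let $e\triangleq x-x_d$, $v\triangleq\dot e$ and $r\triangleq v+\alpha e$. The objective is $e\to0$ with bounded signals. Errors are measured by
$$W_i\triangleq\tfrac12v_i^2+\beta|e_i|,\qquad W\triangleq\sum_{i=1}^nW_i.$$

### B. Control and Update Law

Let $K,\alpha,\beta>0$, and let $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$ be symmetric and positive definite, with blocks of sizes $m$ and $n$. Define $Y_d\triangleq Y(x_d,t)$ and $Y_d^+\triangleq\Gamma Y_d^T(Y_d\Gamma Y_d^T)^{-1}$. Since $Y_d\Gamma Y_d^T\succeq\Gamma_2$, the matrix $Y_d^+$ and its derivative are bounded. The controller of [1] can be written as
$$\begin{aligned}u&=-Y_d\hat\theta-\alpha e+\dot x_d+\mu,\\ \dot{\hat\theta}&=\beta Y_d^+s-\lambda\hat\theta,\\ \dot\mu&=-Kr-\lambda Y_d\hat\theta,\qquad\mu(0)=0.\end{aligned}\tag{2}$$
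Here $s_i=\operatorname{sgn}(e_i)$ if $e_i\ne0$, and $s_i\in[-1,1]$ otherwise. The term $\lambda\hat\theta$ is the projection correction for a ball of radius $\varrho$. Any $\varrho\ge\bar\theta$ is a valid parameter bound, so $\varrho$ is treated as a design constant.

Solutions are understood in the sense of Filippov [11]. The only properties of the projection used below are that $\|\hat\theta\|\le\varrho$, that $\lambda\ge0$, and that $\lambda=0$ when $\|\hat\theta\|<\varrho$.

Define the damping $c$ and two matrices by
$$c\triangleq K+\alpha,\qquad A\triangleq\dot Y_dY_d^+,\qquad M\triangleq J+A.$$
Differentiating $r=Y\theta-Y_d\hat\theta+\mu$ gives
$$\dot v=-\beta s+(J-cI)v-K\alpha e+Q-\dot Y_d\hat\theta,\tag{3}$$
where $Q(x,t)\triangleq J\dot x_d+\partial h/\partial t+\dot d$. The fast part of the estimate is removed by setting $p\triangleq\hat\theta+Y_d^+v$. Then
$$\dot v=-\beta s+(M-cI)v+N,\qquad N\triangleq Q-K\alpha e-\dot Y_dp,\tag{4}$$
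so $cI-M$ is the effective damping matrix.

For $R>0$, let
$$\mathcal D\triangleq\{\|e\|_1\le R,\ \|v\|\le\eta\varrho\},\qquad \eta\triangleq\frac1{2\sup_t\|Y_d^+\|},\qquad\delta\triangleq\frac\varrho\beta.$$
Lemmas 1 and 2 in the Appendix show that $N$ has little effect on $W$ in $\mathcal D$ when $\delta$ is small, even while the projection is active. Except in Lemma 3, constants $C$ and $O(\cdot)$ are independent of $\beta$, $\varrho$ and the solution, and depend on $\theta$ only through the stated bounds.

## IV. Stability Analysis

### A. A Sufficient Condition

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\kappa$ be a bounded Lipschitz function such that*
$$w^TM(x,t)w\le\kappa(t)\|w\|^2\quad\text{for all }w\text{ and all }\|x-x_d(t)\|_1\le R,\tag{5}$$
*and suppose that $\int_0^t\kappa\le\bar\kappa t+D$ for all $t\ge0$. Let $c>\bar\kappa$, $0<R_0<R\exp(-2D/3)$ and $v_0>0$. There is a constant $C_*$ such that, if*
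$$C_*\varrho\le\beta\le\varrho^2/C_*,\tag{6}$$
*then every solution with $\|e(0)\|_1\le R_0$ and $\|v(0)\|\le v_0$ has bounded signals and satisfies*
$$W(t)\le2W(0)\exp\left(\tfrac23D-\tfrac12(c-\bar\kappa)t\right).$$

*Proof:* Condition (6) gives $\delta\le1/C_*$, $\varrho\ge C_*^2$ and $\beta\ge C_*^3$. For large $C_*$, the solution starts in the interior of $\mathcal D$. While it remains there, Lemma 2(a) yields
$$W(t)\le W(0)\exp\left(C\delta+\tfrac23D-\tfrac12(c-\bar\kappa)t\right).$$
Since $W(0)\le\beta R_0+v_0^2/2$, this gives $W(t)<\beta R$ for large $C_*$. Hence $\|e\|_1<R$ and $\|v\|^2<2R\varrho^2/C_*<\eta^2\varrho^2$, so the solution never reaches the boundary of $\mathcal D$. Finally, $\hat\theta$ is bounded by the projection, and therefore so are $\mu=r-Y\theta+Y_d\hat\theta$ and $u$. ∎

**Remark 1.** The interval (6) is nonempty once $\varrho\ge C_*^2$, and $v(0)$ does not depend on $\beta$ or $\varrho$. Only the sum $K+\alpha$ is restricted, so either gain may be arbitrarily small.

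### B. The Worst-Case Threshold

Scaling $\Gamma$ does not change $Y_d^+$, so a scalar $\Gamma_2$ can be normalized to $I_n$.

**Assumption 3.** The gain satisfies $\Gamma_2=I_n$. For given $L\ge0$ and $b,\nu>0$, the inequality $w^TJw\le L\|w\|^2$ holds for all $w,x,t$, and $B\triangleq Y_h(x_d,t)\Gamma_1^{1/2}$ satisfies $\|B\|\le b$ and $\|\dot B\|\le\nu$.

**Theorem 2.** *Fix $n$, $m$, $\Gamma_1$ and the bounds in Assumptions 1 and 3. Define*
$$c^*\triangleq L+\chi\nu\phi,\qquad\phi\triangleq\max_{0\le\sigma\le b}\frac{\sigma}{1+\sigma^2},\qquad\chi\triangleq\begin{cases}0,&n=1,\\ 1/2,&n\ge2,\ m=1,\\ 1,&n\ge2,\ m\ge2.\end{cases}$$

*(a) Let $K+\alpha>c^*$. For every plant satisfying Assumptions 1–3 and every bounded set of initial conditions, there are $\beta$ and $\varrho$ that give bounded signals and exponential tracking from that set.*

*(b) Let $K+\alpha<c^*$. There is an affine plant satisfying Assumptions 2 and 3 with the following property. For every $\beta>0$ and $\varrho\ge\bar\theta$, there are periodic disturbances of arbitrarily small $C^2$ norm for which the closed loop has a periodic solution with $e\not\equiv0$. These solutions lie arbitrarily close to $e=0$, $\hat\theta=\theta$, and never activate the projection.*

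The proof of (b) uses the triangle wave defined by $\operatorname{tri}(\tau)=\frac12-\tau$ on $[0,1]$ and $\operatorname{tri}(\tau+1)=-\operatorname{tri}(\tau)$. Its Fourier series is
$$\operatorname{tri}(\tau)=\frac4{\pi^2}\sum_{k=1,3,\dots}\frac{\cos k\pi\tau}{k^2}.\tag{7}$$
For odd positive integers $q_i$ and phases $\psi_i(t)$, let
$$w_i(t,\tau)\triangleq\frac{\operatorname{tri}(q_i\tau+\psi_i(t))}{q_i},\qquad\Sigma_{ij}(t)\triangleq\int_0^1w_iw_j\,d\tau.$$
If $q_1$ and $q_2$ are coprime, matching harmonics in (7) gives
$$\Sigma_{ii}=\frac1{12q_i^2},\qquad\Sigma_{12}=\frac{g(q_2\psi_1-q_1\psi_2)}{12q_1^3q_2^3},\qquad g(\psi)\triangleq\frac{96}{\pi^4}\sum_{k=1,3,\dots}\frac{\cos k\pi\psi}{k^4}.\tag{8}$$
The range of $g$ is $[-1,1]$, and $g(\psi)=1-6\psi^2+4\psi^3$ on $[0,1]$. Lemma 3 in the Appendix produces exact closed-loop solutions whose velocities follow these waves, with frequency proportional to $\omega(t)$, whenever
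$$\sum_jM_{ij}\Sigma_{ij}=\left(c-3\frac{\dot\omega}{\omega}\right)\Sigma_{ii}\quad\text{for all }i.\tag{9}$$

*Proof of Theorem 2:* (a) Under Assumption 3,
$$A=\dot BB^T(I+BB^T)^{-1}.$$
Let $a(t)$ be the largest eigenvalue of $(A+A^T)/2$, which is bounded and Lipschitz. The singular value decomposition of $B$ gives $a\le\|A\|\le\nu\phi$. If $m=1$, then $A=\dot BB^T/(1+\|B\|^2)$, and
$$a\le\frac{\|\dot B\|\|B\|+B^T\dot B}{2(1+\|B\|^2)}\le\frac{\nu\phi}2+\frac14\frac d{dt}\log(1+\|B\|^2).$$
If $n=1$, then $a=\frac12\frac d{dt}\log(1+\|B\|^2)$. In every case, Theorem 1 applies for all $R$, with $\kappa=L+a$, $\bar\kappa=c^*$ and $D=\frac12\log(1+b^2)$.

(b) Choose a constant $\theta_f$ with $0<\|\theta_f\|<\bar\theta$, and consider
$$Y_h(x,t)=B(t)\Gamma_1^{-1/2}+L'\,\frac{x\theta_f^T}{\|\theta_f\|^2},\qquad x_d=0,$$
so that $J=L'I$. If $n=1$, take $B=0$ and $L'=c<L$. Then (9) holds with $q_1=1$, $\psi_1=0$ and $\omega=1$, and Lemma 3 applies.

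Let $n=2$ and $u_\pm\triangleq(1,\pm1)^T/\sqrt2$. Let the first two columns of $B$ be $\sigma_+(t)u_+$ and $\sigma_-(t)u_-$, and let any others vanish. If $m=1$, omit the second column and set $\sigma_-=0$. Then
$$A=a_+u_+u_+^T+a_-u_-u_-^T,\qquad a_\pm\triangleq\frac{\sigma_\pm\dot\sigma_\pm}{1+\sigma_\pm^2}.$$
Take $q_1=q_2=1$, $\psi_1=\psi(t)\in[0,1]$ and $\psi_2=0$. Both equations in (9) become
$$c-3\frac{\dot\omega}\omega=\ell(t)\triangleq L'+\frac{1+g(\psi)}2a_++\frac{1-g(\psi)}2a_-.\tag{10}$$

Begin with $L'=L$. Choose $\sigma_0$ slightly below $\min\{b,1\}$. Let $\varsigma$ be a smooth periodic function of small amplitude with $|\dot\varsigma|\le\nu$, where equality holds outside a small fraction of the period. Set $\sigma_+=\sigma_0+\varsigma$ and, if $m\ge2$, $\sigma_-=\sigma_0-\varsigma$. Assumption 3 then holds.

Choose a smooth $\psi$ of the same period which, outside a small fraction of that period, equals $0$ when $\dot\varsigma=\nu$ and $1$ when $\dot\varsigma=-\nu$. While $\varsigma$ rises, $\ell=L+a_+$ is close to $L+\nu\phi$. While it falls, $\ell=L+a_-$ is close to $L+\nu\phi$ if $m\ge2$, and equals $L$ if $m=1$. The mean of $\ell$ can therefore be made arbitrarily close to $c^*$, and in particular larger than $c$.

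Now multiply $L'$ by a factor in $(0,1)$, and slow down $\sigma_\pm$ and $\psi$ by the same factor. This preserves Assumption 3 and multiplies the mean of $\ell$ by that factor, so the mean can be made equal to $c$. Equation (10) then has a positive periodic solution $\omega$. None of these choices involves $\beta$ or $\varrho$, and Lemma 3 gives the required solutions.

If $n>2$, append zero rows to $B$. The additional channels decouple and may be kept identically zero. ∎

**Remark 2.** For $\Gamma_1=\gamma I$ and a fixed regressor, $b$ and $\nu$ scale as $\sqrt\gamma$. When $n\ge2$, the worst-case cost of adaptation thus grows like $\gamma$ for small $\gamma$ and like $\sqrt\gamma$ for large $\gamma$. It does not increase with the dimensions beyond $n=m=2$.

### C. The Threshold of an Individual Plant

For a given plant, the phases cannot always be arranged so unfavorably. Call the closed loop of an affine plant *locally exponentially stable* if there are $W_*,C_0,c_0>0$ such that $W(t)\le C_0\exp(-c_0t)W(0)$ for every admissible $d$ and every solution with $W(0)\le W_*$.

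A number $\ell$ is a *locked rate* of $M\in\mathbb R^{2\times2}$ if
$$\ell=M_{11}+\frac{g_0M_{12}}{q_1q_2^3}=M_{22}+\frac{g_0M_{21}}{q_1^3q_2}\tag{11}$$
for some coprime odd positive integers $q_1,q_2$ and some $g_0\in[-1,1]$. Let $c^*(M)$ be the supremum of $M_{11}$, $M_{22}$ and all locked rates.

**Theorem 3.** *Consider an affine plant with $n=2$ that satisfies Assumption 2 and has constant $M$. Fix $\varrho\ge\bar\theta$. If $K+\alpha>c^*(M)$, the closed loop is locally exponentially stable for all sufficiently large $\beta$. If $K+\alpha<c^*(M)$, this property fails for all sufficiently large $\beta$.*

*Proof:* Take $R=1$.

*Sufficiency.* Let $c_0\triangleq(c-c^*(M))/3$. By Lemma 2(a), there is $W_*>0$ such that, for all large $\beta$, a solution with $W(t_0)\le W_*$ stays in $\mathcal D$ on $[t_0,t_0+1]$ and satisfies $W\le CW(t_0)$ there. It suffices to prove that $W(t_0+1)\le\exp(-c_0)W(t_0)$ for all such solutions when $\beta$ is large.

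Suppose that this fails along a sequence with $\beta\to\infty$. Shift each interval to $[0,1]$, and set
$$a^2\triangleq W(0)>0,\qquad\bar v\triangleq v/a,\qquad\bar e\triangleq\beta e/a^2,\qquad\epsilon\triangleq a/\beta.$$
Then $\epsilon\to0$, $\delta\to0$, and $(\bar e,\bar v)$ is uniformly bounded. By (4),
$$\epsilon\dot{\bar e}=\bar v,\qquad\epsilon\dot{\bar v}=-s+O(\delta).\tag{12}$$
Identity (14) in the Appendix and Lemma 1 give
$$\frac{W_i(t)}{a^2}=\frac{W_i(0)}{a^2}+\int_0^t\bar v_i\big((M-cI)\bar v\big)_i+O(\delta).$$
Along a subsequence, $W_i/a^2$ therefore converges uniformly to a Lipschitz function $E_i$, and $\bar v_i\bar v_j$ converges weak-$*$ in $L^\infty$ to some $S_{ij}$. These limits satisfy
$$\dot E_i=\sum_jM_{ij}S_{ij}-cS_{ii},\qquad S_{ii}=\tfrac23E_i.\tag{13}$$
The second equality follows from (15) with $j=i$, because $e_iv_i/a^2=O(\epsilon)$.

To bound $S_{12}$, fix $t<1$ and $T>0$, and rescale $[t,t+\epsilon T]$ to $[0,T]$. By (12) and the Arzelà–Ascoli theorem, the rescaled solutions are precompact. Every limit solves the uncoupled relay equations $e_i''=-\operatorname{sgn}(e_i)$ with energies $E_i(t)$. Its $i$th velocity is zero if $E_i(t)=0$. Otherwise it is a triangle wave of amplitude $\sqrt{2E_i(t)}$ and half-period $2\sqrt{2E_i(t)}$.

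Since (7) converges absolutely, the mean of the product of these waves over $[0,T]$ converges as $T\to\infty$, uniformly in their phases. The limit vanishes unless the waves share a harmonic, that is, unless $q_1^2E_1=q_2^2E_2>0$ for coprime odd $q_1,q_2$. In that case, (8) bounds its magnitude by $\frac23\sqrt{E_1E_2}/(q_1q_2)^2$.

The moving averages of $\bar v_1\bar v_2$ over windows of length $\epsilon T$ also converge weak-$*$ to $S_{12}$. By Fatou's lemma, $|S_{12}|$ is at most the pointwise upper limit of their magnitudes. Letting $T\to\infty$ through the integers shows that, for almost every $t$, either $S_{12}=0$ or
$$q_1^2E_1=q_2^2E_2>0,\qquad S_{12}=\frac{2g_0\sqrt{E_1E_2}}{3(q_1q_2)^2},\qquad|g_0|\le1.$$

In the first case, (13) gives $\dot E_i=\frac23(M_{ii}-c)E_i$. In the second, the Lipschitz function $q_1^2E_1-q_2^2E_2$ has zero derivative almost everywhere on its zero set, and there are countably many pairs $(q_1,q_2)$. Hence $\dot E_1/E_1=\dot E_2/E_2$ at almost all such times. By (13), the common value is $\frac23(\ell-c)$ for a locked rate $\ell$.

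In both cases $\dot E_i\le-2c_0E_i$. Thus $E_1(1)+E_2(1)\le\exp(-2c_0)$, whereas the choice of the sequence gives $E_1(1)+E_2(1)\ge\exp(-c_0)$. This is a contradiction.

*Necessity.* Suppose that $c<\ell$ for a locked rate $\ell$. Choose constant phases that realize $g_0$ in (8), and let $\omega=\exp(-(\ell-c)t/3)$. Then (9) holds. For any $T$, Lemma 3 gives solutions with $W(0)\to0$ and $W(T)/W(0)\to\exp(\frac23(\ell-c)T)$. Their disturbances become admissible on $[0,\infty)$ by applying the lemma on $[0,T+1]$ and cutting off smoothly after $T$. Since $T$ is arbitrary, local exponential stability fails.

Suppose instead that $c<M_{11}$; the case $c<M_{22}$ is symmetric. Take $d=0$ and $e(0)=0$, and choose $\hat\theta(0)$ so that $v_2(0)=0$ and $v_1(0)$ is small and nonzero. Local exponential stability would keep the solution in $\mathcal D$. The upper bound in Lemma 2(b) then gives $W_2\equiv0$, so (4) gives $|s_2|\le C\delta$. For small $\delta$, the lower bound in Lemma 2(b) gives $W_1\to\infty$, a contradiction. ∎

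**Remark 3.** Consider
$$M=\begin{bmatrix}0&1/y\\y&0\end{bmatrix},\qquad y>0,$$
which arises from $h=Mx$ and has eigenvalues $\pm1$ for every $y$. By (11), $c^*(M)=(q_1q_2)^{-2}$ if $y=q_1/q_2$ is a reduced ratio of odd integers, and $c^*(M)=0$ otherwise. The threshold is thus discontinuous on a dense set of values of $y$, and it is not determined by the eigenvalues of $M$. The size of $\beta$ required in Theorem 3 depends on the plant.

### D. Failure with Constant Parameters

The periodic errors in Theorem 2 are small, and they are sustained by a tailored disturbance. At lower damping, the update law can prevent tracking without any such disturbance.

**Theorem 4.** *Consider (1) with $x_d=0$ and $\Gamma=I_4$. Then $c^*(M)=\Omega/3$. If $K+\alpha<\Omega/6$, there is $C_*$ such that, for all $\beta\ge C_*\varrho$ and every $\theta$ satisfying Assumption 1, no solution with $e_1(0)\ne0$ satisfies $e(t)\to0$.*

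*Proof:* Here $J=0$, and direct calculation gives
$$I+BB^T=\begin{bmatrix}2&4\\4&26\end{bmatrix},\qquad\dot BB^T=3\Omega\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad M=\frac\Omega6\begin{bmatrix}2&-1\\13&-2\end{bmatrix}.$$
Since $M_{12}M_{21}<0$, no locked rate exceeds both diagonal entries. Hence $c^*(M)=\Omega/3$.

Let $N_0$ be the first component of $Q-\dot Y_d\hat\theta$. It is locally absolutely continuous, and $|N_0|\le C\varrho\le\beta/2$ for large $C_*$. By (3), the function $V\triangleq W_1+\frac12K\alpha e_1^2-N_0e_1$ satisfies
$$\dot V=-cv_1^2-\dot N_0e_1\ge-\left(2c+2|\dot N_0|/\beta\right)V.$$
Thus $e_1(0)\ne0$ implies $W_1(t)>0$ for all $t$.

Equation (3) is a stable linear system with bounded forcing, so $\dot v$ is bounded. If $e\to0$, Barbalat's lemma gives $v\to0$, and the solution eventually stays in $\mathcal D$ with $R=1$. Apply Lemma 2(b) with $\bar s=1$. Since $M_{11}-|M_{12}|-c=\Omega/6-c>0$, it gives $W_1\to\infty$ when $C_*$ is large, a contradiction. ∎

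## V. Conclusion

The RISE-like update law of [1] turns motion of the desired regressor into a velocity feedback that no signum gain removes. Under Assumptions 1–3, with the signum gain and projection radius free, the worst-case damping threshold is exactly $L+\chi\nu\phi$. For two-state affine plants with constant $M$, the local threshold at large signum gain is set by the diagonal entries and the odd resonances of $M$.

The theorems make no claim at equality. The semi-global threshold for a fixed projection radius, and the threshold of an individual plant with three or more states, are left open.

## Appendix

**Lemma 1.** *Under Assumptions 1 and 2, if a solution stays in $\mathcal D$ on $[t_0,t]$, then $\|N\|\le C\varrho$ there and $\int_{t_0}^t\|\dot N\|\le C\varrho(1+t-t_0)$.*

*Proof:* In $\mathcal D$, $\|p-\hat\theta\|\le\varrho/2$, and $Q$ and its first partial derivatives are bounded. Since $\varrho\ge\bar\theta$, it follows that $\|N\|\le C\varrho$. The signum terms cancel in $\dot p$, so (2) and (4) give
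$$\dot p=-\lambda\hat\theta+O(\varrho),\qquad\|\dot N\|\le C\varrho(1+\lambda).$$
When $\lambda>0$, one has $\|\hat\theta\|=\varrho$ and hence $p^T\hat\theta\ge\varrho^2/2$. Therefore $\frac d{dt}\|p\|^2\le(C-\lambda)\varrho^2$. Integration gives $\int_{t_0}^t\lambda\le C(1+t-t_0)$, which proves the claim. ∎

**Lemma 2.** *In the setting of Lemma 1, let $\delta$ be sufficiently small, and write $\mathcal E\triangleq C\delta(1+t-t_0)$.*

*(a) If a bounded Lipschitz function $\kappa$ satisfies (5), then*
$$W(t)\le W(t_0)\exp\left(\tfrac23\int_{t_0}^t(\kappa-c)+\mathcal E\right).$$

*(b) Let $n=2$, let $M$ be constant, let $\{i,j\}=\{1,2\}$, and let $|s_j|\le\bar s\le1$ almost everywhere. With $\gamma_\pm\triangleq M_{ii}-c\pm\bar s|M_{ij}|$,*
$$W_i(t_0)\exp\left(\tfrac23\gamma_-(t-t_0)-\mathcal E\right)\le W_i(t)\le W_i(t_0)\exp\left(\tfrac23\gamma_+(t-t_0)+\mathcal E\right).$$

*Proof:* Since $v_i=0$ almost everywhere on $\{e_i=0\}$, one has $\frac d{dt}|e_i|=s_iv_i$ almost everywhere. By (4), for all $i$ and $j$,
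$$\frac d{dt}(W_i-N_ie_i)=v_i\big((M-cI)v\big)_i-\dot N_ie_i,\tag{14}$$
$$\frac d{dt}(e_iv_j)=v_iv_j-\beta e_is_j+O(\varrho|e_i|).\tag{15}$$

For (a), let $V\triangleq W-N^Te+\frac23(c-\kappa)e^Tv$. Since $\|e\|_1\le W/\beta$, it follows that $|V-W|\le C\delta W$. Summing (14), and (15) with $j=i$, gives
$$\dot V\le\tfrac23(\kappa-c)W+C\beta^{-1}(\varrho+\|\dot N\|)W.$$
On the right, $W$ can be replaced by $V$ after increasing $C$. Gronwall's inequality and Lemma 1 prove (a).

For (b), let $V\triangleq W_i-N_ie_i-M_{ij}e_iv_j+a\,e_iv_i$ with a constant $a$. Then $|V-W_i|\le C\delta W_i$, and
$$\dot V=(M_{ii}-c+a)v_i^2-a\beta|e_i|+M_{ij}\beta e_is_j+O\big((\varrho+\|\dot N\|)|e_i|\big).$$
For $a=\gamma_+/3-M_{ii}+c$, the first three terms sum to at most $\frac23\gamma_+W_i$. For $a=\gamma_-/3-M_{ii}+c$, they sum to at least $\frac23\gamma_-W_i$. Both bounds follow as in (a). ∎

**Lemma 3.** *Consider an affine plant, and fix $\beta,T>0$ and $\varrho\ge\bar\theta$. Suppose that odd positive integers $q_i$ and smooth functions $\psi_i$ and $\omega>0$ satisfy (9). For small $\epsilon>0$, there are a disturbance with $\|d\|_{C^2}=O(\epsilon)$ and a closed-loop solution on $[0,T]$, with inactive projection, such that*
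$$\hat\theta=\theta+O(\epsilon),\qquad W_i=\frac{\beta^2\epsilon^2}{8q_i^2\omega^2}\big(1+O(\epsilon)\big).$$
*If $Y_d$, $\psi_i$ and $\omega$ are $T$-periodic and $\epsilon^{-1}\int_0^T\omega$ is an odd integer, then the disturbance and the solution can be taken $2T$-periodic.*

*Proof:* The switching times are chosen first, then the error, and finally the disturbance. Let $\theta^0\triangleq(\theta_f,0)$, and define
$$\tau(t)\triangleq\frac1\epsilon\int_0^t\omega,\qquad\vartheta_i\triangleq q_i\tau+\psi_i,\qquad v^0_i(t)\triangleq\frac{\beta\epsilon}{\omega(t)}w_i(t,\tau(t)).$$

*Step 1: Switching times.* For each channel $i$, define $t_k^0$ by $\vartheta_i(t_k^0)=k$, suppressing the channel index. Let
$$t_k\triangleq t_k^0+\epsilon^2\xi_k(t_k^0),\qquad s_i\triangleq(-1)^k\ \text{ on }(t_k,t_{k+1}).$$
The functions $\xi_k$ are selected in Step 2. They are Lipschitz, independent of $\epsilon$, and satisfy $\xi_{k+q_i}=\xi_k$. Taylor expansion of $\vartheta_i^{-1}$ gives
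$$\begin{aligned}t_{k+1}-t_k&=\frac\epsilon{q_i\omega}+O(\epsilon^2),\\ t_{k+1}-2t_k+t_{k-1}&=\epsilon^2\left(-\frac{\dot\omega}{q_i^2\omega^3}+\xi_{k+1}-2\xi_k+\xi_{k-1}\right)+O(\epsilon^3),\end{aligned}\tag{16}$$
with all functions evaluated at $t_k^0$.

For each fixed smooth function $\varphi$,
$$\beta\int_0^t\varphi s_i=-\big[\varphi v_i^0\big]_0^t+O(\epsilon^2).\tag{17}$$
Without the shifts, $s_i=-\operatorname{tri}'(\vartheta_i)$, and (17) follows from two integrations by parts. Each shift adds a term of size $O(\epsilon^2)$. Since $q_i$ is odd, the terms with indices $k$ and $k+q_i$ cancel up to $O(\epsilon^3)$. There are $O(1/\epsilon)$ such pairs and boundedly many unpaired terms, which proves (17).

By (17), there are primitives $z$ of $-\beta s$ and $\hat\theta$ of $\beta Y_d^+s$ with
$$z=v^0+O(\epsilon^2),\qquad\hat\theta=\theta^0-Y_d^+v^0+O(\epsilon^2).\tag{18}$$
The continuous function $F\triangleq\dot Y_d(\theta^0-\hat\theta)+(J-cI)z$ therefore satisfies $F=(M-cI)v^0+O(\epsilon^2)$.

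*Step 2: Tracking error.* On each $[t_k,t_{k+1}]$, define $e_i$ by
$$\ddot e_i=-\beta s_i+F_i+f_i,\qquad e_i(t_k)=e_i(t_{k+1})=0,\tag{19}$$
where $f_i$ is a correction. Let $H_k$ be the piecewise linear function equal to one at $t_k$ and zero at the other switching times of this channel. Integration by parts shows that $\dot e_i$ is continuous at $t_k$ exactly when
$$\int H_k(-\beta s_i+F_i+f_i)\,dt=0.\tag{20}$$

Let $H(\tau)\triangleq\max\{0,1-|\tau|\}$. Then $H_k=H(\vartheta_i-k)+O(\epsilon)$, and $\int H_ks_i=\frac12(-1)^k(t_{k+1}-2t_k+t_{k-1})$. Using (16), and freezing the slow coefficients at $t_k^0$, yields
$$\int H_k(-\beta s_i+F_i)\,dt=(-1)^k\beta\epsilon^2\left[y_k-\tfrac12(\xi_{k+1}-2\xi_k+\xi_{k-1})\right](t_k^0)+O(\epsilon^3),\tag{21}$$
where
$$y_k(t)\triangleq\frac{\dot\omega}{2q_i^2\omega^3}+\frac{(-1)^k}{\omega^2}\int_{\mathbb R}H(q_i\tau+\psi_i-k)\big((M-cI)w\big)_i\,d\tau.$$
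Every $w_j$ changes sign under $\tau\mapsto\tau+1$, so $y_{k+q_i}=y_k$. Moreover, $\sum_{k\in\mathbb Z}(-1)^kH(q_i\tau+\psi_i-k)=2q_iw_i$. Hence, by (9),
$$\sum_{k=0}^{q_i-1}y_k=\frac{\dot\omega}{2q_i\omega^3}+\frac{2q_i}{\omega^2}\Big(\sum_jM_{ij}\Sigma_{ij}-c\Sigma_{ii}\Big)=0.$$
The cyclic system $\xi_{k+1}-2\xi_k+\xi_{k-1}=2y_k$ thus has a unique solution with zero sum. This solution is linear in the $y_k$, and hence Lipschitz in $t$. With this choice, (21) is $O(\epsilon^3)$.

To cancel the remainder, fix a smooth function $\zeta$ supported in $(0,1)$ with $\int(1-\tau)\zeta=1$ and $\int\tau\zeta=0$. A copy of $\zeta$ rescaled to $[t_k,t_{k+1}]$ contributes only to the $k$th equation (20). A linear combination $f_i$ of these copies therefore makes (20) exact, with $f_i=O(\epsilon^2)$ and $\dot f_i=O(\epsilon)$.

Now $e_i$ is $C^1$. Since $F_i+f_i=O(\epsilon)$, the function $(-1)^ke_i$ is strictly concave on $[t_k,t_{k+1}]$, so $\operatorname{sgn}(e_i)=s_i$ between switching times. On that interval,
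$$e_i=\tfrac12(-1)^k\beta(t-t_k)(t_{k+1}-t)+O(\epsilon^3),$$
with an error of $O(\epsilon^2)$ in the derivative. This gives $v=v^0+O(\epsilon^2)$ and the formula for $W_i$.

*Step 3: Disturbance.* Define $d$ by $d(0)=0$ and
$$\dot d\triangleq f+(cI-J)(v-z)+K\alpha e=O(\epsilon^2).$$
Its second derivative $\ddot d=\dot f+(cI-J)(F+f)+K\alpha v$ is continuous and $O(\epsilon)$. For an affine plant, $Q=\dot Y_d\theta^0+\dot d$, so (19) is exactly (3). Consequently $\mu\triangleq r-Y\theta+Y_d\hat\theta=O(\epsilon)$ satisfies $\dot\mu=-Kr$.

Subtracting $\mu(0)$ from $\mu$ and from the last $n$ components of $\hat\theta$ leaves the input unchanged and enforces $\mu(0)=0$. Since $\|\theta^0\|<\bar\theta$, Assumption 1 holds and the projection is inactive for small $\epsilon$. Thus (2) is satisfied.

In the periodic case, $s$ and $v^0$ change sign under $t\mapsto t+T$. Choose the integration constants of $z$, $\hat\theta-\theta^0$ and $d$ so that these functions also change sign. This alters them by $O(\epsilon^2)$, so (18) and the subsequent estimates are preserved. The functions $F$, $f$ and $e$ inherit the same symmetry. After the constant adjustment that enforces $\mu(0)=0$, every signal is $2T$-periodic. ∎
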